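# A Short Consistency Proof for Metamodel-Assisted Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulation estimate is uncertain both because its input distributions are fitted to finite data and because the simulation budget is finite. Xie, Nelson and Barton (2020) combine the bootstrap with a stochastic kriging metamodel to obtain an interval that reflects both errors, and they prove that it is asymptotically consistent. This paper gives a short, elementary proof of their theorem. The interval covers its target exactly when a binomial count falls in a given range, and the success probability of that count converges to a uniform random variable. The argument needs no fourth-moment calculation, no theory of Gaussian sample paths, no convergence of quantiles and no uniform convergence of distribution functions. It establishes the full theorem while using fewer hypotheses. A separate short argument extends the result to experiment designs chosen from the input data.

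## 1. Introduction

The distributions that drive a stochastic simulation are usually estimated, and an interval for the mean response should reflect this. Metamodel-assisted bootstrapping (Barton, Nelson & Xie, 2014) resamples the real-world data and evaluates a metamodel of the response at the moments of each resample. When simulation is expensive, the metamodel is itself uncertain. Xie, Nelson and Barton (2020), hereafter XNB, therefore replace each prediction by a normal draw with the stochastic kriging mean and variance. Percentiles of these draws form their approximate confidence interval (ACI), denoted $\mathrm{CI}_+$.

The main result of XNB, their Theorem 1, says that $\mathrm{CI}_+$ attains its nominal coverage as the number of resamples and then the amount of data tend to infinity. We give a simpler proof, based on two observations. First, each draw involves the metamodel at only one point, so its mean and variance functions are all that matter. Second, to decide whether the interval covers the target we need not locate its endpoints. It is enough to count the draws below the target.

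Section 2 compares this argument with earlier work. Sections 3 and 4 set out the problem and the method, Section 5 states the results, and Section 6 concludes. The proofs are collected in the Appendix.

## 2. Background

One approach to a percentile interval is to follow its endpoints, and XNB take this route. Their proof rests on three lemmas:

1. The resampled moments converge almost surely. This uses expansions of their first four moments and the Borel–Cantelli lemma.
2. The conditional Gaussian process has continuous paths. This uses Theorem 3.4.1 of Adler (2010) and a conditioning argument.
3. The process evaluated at the resampled moments converges almost surely.

They then apply the Glivenko–Cantelli theorem, a lemma on convergence of quantiles, and Pólya's uniform convergence theorem. The result reappears as Theorem 3.1 of Xie, Barton, Nelson and Wang (2022). Our comparison is with the 2020 proof, and we know of no shorter one.

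A second approach is to follow the rank of the target. Hall (1986) studied the coverage of bootstrap intervals with finitely many resamples through a mixture of binomial probabilities. The approximate uniformity of a bootstrap distribution function evaluated at its target underlies the prepivoting of Beran (1987). Recently, Paul and Kuchibhotla (2026, Theorem 1) and Huang (2026, Theorem 3) have bounded the coverage error of general rank-based intervals by Kolmogorov-type distances. Their bounds could be used in the last stage of the XNB proof, but one would still have to show that the distance vanishes and that the inner limit exists.

We take the counting idea from this second line of work. The variance calculation we use for a resampled mean is also standard (see Bickel & Freedman, 1981). Our contribution is to show that, in the XNB problem, the count reduces the whole theorem to convergence in distribution of a *single* draw, which follows directly from the kriging formulas. None of the results cited in this section is assumed. Table 1 shows what replaces each part of the original proof.

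**Table 1.** Ingredients of the two proofs.

| Task | XNB | This paper |
|---|---|---|
| Resampled moments | Fourth-moment expansion, Borel–Cantelli | Variance of an average |
| Metamodel | Sample-path continuity, before and after conditioning | Continuity of two explicit functions |
| Many resamples | Glivenko–Cantelli, convergence of quantiles | Limit of a binomial probability |
| Large data sets | Uniform convergence of distribution functions | Pointwise convergence |

## 3. Problem Description

The simulation has $L$ independent univariate inputs. Input $\ell$ has true distribution $F_\ell^c$, determined within its family by its first $h_\ell$ moments. Stacking these moments gives the true parameter $\mathbf x_c\in\mathbb R^d$. As in XNB, central or standardized moments may be used instead of raw ones. We need only that the parameter be a function of the raw moments that is continuous at their true values.

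We observe the first $m_\ell$ terms of a sequence $Z_{\ell,1},Z_{\ell,2},\ldots$ from $F_\ell^c$. The sample sizes $m_\ell$ grow with a common index $m$. Replication $j$ of the simulation at parameter $\mathbf x$ returns
$$
Y_j(\mathbf x)=\mu(\mathbf x)+\epsilon_j(\mathbf x).
$$
XNB model $\mu$ as a realization of a Gaussian process (GP), and represent what remains unknown after the simulation experiment by a conditional GP $M_p$. For a given $\alpha\in(0,1)$, the objective is to cover the target
$$
T\equiv M_p(\mathbf x_c)
$$
with probability $1-\alpha$.

## 4. Metamodel-Assisted Bootstrapping Framework

### 4.1 Bootstrap Resampling

A resample consists of $m_\ell$ independent draws with replacement from the observations of input $\ell$, for each $\ell$. We write $\widehat{\mathbf X}_m^{(b)}$ for the moment vector of the $b$th resample. Given the data, these vectors are i.i.d.

### 4.2 Stochastic Kriging Metamodel

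Stochastic kriging (Ankenman, Nelson & Staum, 2010) models $\mu$ by $M(\mathbf x)=\beta_0+W(\mathbf x)$. Here $W$ is a mean-zero GP with covariance $\tau^2r(\mathbf x-\mathbf x')$ and $r(\mathbf 0)=1$. A design $\mathcal D$ assigns $n_i$ independent replications to the point $\mathbf x_i$, for $i=1,\ldots,k$, and yields the vector of sample means $\bar{\mathbf Y}_{\mathcal D}$. As in the XNB theorem, all GP and noise parameters other than $\beta_0$ are known.

Let $\Sigma$ be the covariance matrix of $W$ at the design points, and let $\Sigma(\mathbf x,\cdot)$ be the column vector with entries $\tau^2r(\mathbf x-\mathbf x_i)$. Let $C=\operatorname{diag}\{\sigma_\epsilon^2(\mathbf x_i)/n_i\}$ be the covariance matrix of the averaged noise, and put $A=\Sigma+C$. The kriging weights are
$$
\mathbf w(\mathbf x)=A^{-1}\big[\Sigma(\mathbf x,\cdot)+\lambda(\mathbf x)\mathbf 1\big],
\qquad
\lambda(\mathbf x)=\frac{1-\mathbf 1^\top A^{-1}\Sigma(\mathbf x,\cdot)}{\mathbf 1^\top A^{-1}\mathbf 1},
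\tag{1}
$$
and they sum to one. The predictor and its mean squared error are
$$
m_p(\mathbf x)=\mathbf w(\mathbf x)^\top\bar{\mathbf Y}_{\mathcal D},
\tag{2}
$$
$$
\sigma_p^2(\mathbf x)=\mathrm E\big[(M(\mathbf x)-m_p(\mathbf x))^2\big]
=\tau^2-\Sigma(\mathbf x,\cdot)^\top A^{-1}\Sigma(\mathbf x,\cdot)+\lambda(\mathbf x)^2\,\mathbf 1^\top A^{-1}\mathbf 1 .
\tag{3}
$$
These are the formulas of XNB with their estimator $\widehat\beta_0$ substituted. In their model, $M_p(\mathbf x)$ has distribution $\mathrm N(m_p(\mathbf x),\sigma_p^2(\mathbf x))$ given $\bar{\mathbf Y}_{\mathcal D}$.

Two properties can be read off. If $r$ is continuous, then so are $m_p$ and $\sigma_p$. Also, the noise is independent of $W$ and contributes $\mathbf w^\top C\mathbf w$ to the mean squared error. Since $\mathbf w\ne\mathbf 0$, positive noise variances give
$$
\sigma_p^2(\mathbf x)\ge \mathbf w(\mathbf x)^\top C\,\mathbf w(\mathbf x)>0 .
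\tag{4}
$$

## 5. Confidence Interval and Its Consistency

We work under the hypotheses of XNB.

**Assumptions:**

1. Input distribution $\ell$ is determined by its first $h_\ell$ moments and has $4h_\ell$ finite moments.
2. The observations of each input are i.i.d., and $m_\ell/m\to c_\ell>0$.
3. The errors $\epsilon_j(\mathbf x)$ are i.i.d. $\mathrm N(0,\sigma_\epsilon^2(\mathbf x))$. The GP $M$ is stationary and separable, and $r$ is continuous. For some $c,\gamma>0$, we have $1-r(\mathbf u)\le c/\big|\log\|\mathbf u\|_2\big|^{1+\gamma}$ for all sufficiently small $\mathbf u\neq\mathbf 0$.
4. The input data, the simulation noise, the GP and the random numbers used for bootstrapping are mutually independent.

The normal distributions in Assumption 3 are understood to be nondegenerate. Remark 2 in the Appendix treats zero variances.

### 5.1 ACI Procedure

The procedure of XNB is as follows.

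1. Choose a design $\mathcal D$.
2. Simulate at the design points and form $m_p$ and $\sigma_p$.
3. For $b=1,\ldots,B$, generate a resample and a fresh standard normal variate $\xi_b$, and set
$$
M_b=m_p(\widehat{\mathbf X}_m^{(b)})+\sigma_p(\widehat{\mathbf X}_m^{(b)})\,\xi_b .
\tag{5}
$$
4. Sort the draws and report $\mathrm{CI}_+=\big[M_{(\lceil B\alpha/2\rceil)},\,M_{(\lceil B(1-\alpha/2)\rceil)}\big]$.

The target can likewise be written $T=m_p(\mathbf x_c)+\sigma_p(\mathbf x_c)\xi_0$. By Assumption 4, the variables $\xi_0,\xi_1,\ldots$ are i.i.d. standard normal and independent of the data, the simulation outputs and the resamples.

XNB hold the design fixed in their asymptotic analysis, and we do the same in Theorem 1.

**Theorem 1** (Xie, Nelson & Barton, 2020). *Under Assumptions 1–4,*
$$
\lim_{m\to\infty}\lim_{B\to\infty}
\Pr\big\{M_{(\lceil B\alpha/2\rceil)}\le M_p(\mathbf x_c)\le M_{(\lceil B(1-\alpha/2)\rceil)}\big\}=1-\alpha .
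\tag{6}
$$

We prove (6) for the unconditional probability, and also almost surely for the probability conditional on the simulation outputs, on the real-world data, or on both.

The reason for the result is that the resampled moments concentrate at $\mathbf x_c$. Each $M_b$ therefore comes to behave like an independent copy of $T$, and the fraction of draws below $T$ becomes uniform on $(0,1)$. The interval covers $T$ when this fraction lies between $\alpha/2$ and $1-\alpha/2$. In particular, the proof never needs the bootstrap to reproduce the sampling distribution of the moment estimator.

### 5.2 Data-Driven Designs

In practice XNB place the design points in a region determined by the data, so $m_p$ and $\sigma_p$ change with $m$. The same count handles this case with one additional inequality.

**Theorem 2.** *Let Assumptions 1–4 hold. For each $m$, let the design be a function of the real-world data and of auxiliary random numbers independent of everything in Assumption 4. If*
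$$
\kappa_m\equiv\sum_{i=1}^k \frac{n_i}{\sigma_\epsilon^2(\mathbf x_i)}
$$
*is bounded in probability, then (6) holds for the unconditional probability.*

The condition is met, for example, when the total number of replications is fixed and the noise variance is bounded away from zero. The locations of the design points are then unrestricted.

## 6. Conclusions

The consistency of $\mathrm{CI}_+$ follows from the convergence of one draw and a binomial count. The argument uses half as many moments as XNB assume, and it does not use separability or the logarithmic condition on the correlation function. As in XNB, the guarantee concerns $M_p(\mathbf x_c)$ with known covariance parameters. We have not addressed parameter estimation or their separate results on variance decomposition.

## References

Adler, R. J. (2010). *The geometry of random fields*. SIAM.

Ankenman, B., Nelson, B. L., & Staum, J. (2010). Stochastic kriging for simulation metamodeling. *Operations Research, 58*, 371–382.

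Barton, R. R., Nelson, B. L., & Xie, W. (2014). Quantifying input uncertainty via simulation confidence intervals. *INFORMS Journal on Computing, 26*, 74–87.

Beran, R. (1987). Prepivoting to reduce level error of confidence sets. *Biometrika, 74*, 457–468.

Bickel, P. J., & Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Annals of Statistics, 9*, 1196–1217.

Billingsley, P. (1995). *Probability and measure* (3rd ed.). Wiley.

Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. *Annals of Statistics, 14*, 1453–1462.

Huang, K. H. (2026). *Data augmented bootstrap: Unifying confidence interval construction by approximate invariance*. arXiv:2606.09049.

Paul, M., & Kuchibhotla, A. K. (2026). *On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more*. arXiv:2604.15229.

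Stein, M. L. (1999). *Interpolation of spatial data: Some theory for kriging*. Springer.

Xie, W., Barton, R. R., Nelson, B. L., & Wang, K. (2022). *Stochastic simulation uncertainty analysis to accelerate flexible biomanufacturing process development*. arXiv:2203.08980.

Xie, W., Nelson, B. L., & Barton, R. R. (2020). *Statistical uncertainty analysis for stochastic simulation*. arXiv:2011.04207.

## Appendix

The proofs rely on the following textbook facts (see Billingsley, 1995).

- **Strong law of large numbers.** Averages of i.i.d. integrable variables converge almost surely to their mean.
- **Continuous mapping.** If $X_n\to X$ in probability and $g$ is measurable and almost surely continuous at $X$, then $g(X_n)\to g(X)$ in probability, and hence in distribution.
- **Bounded convergence.** If uniformly bounded variables converge almost surely or in probability, then their expectations converge to that of the limit.
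- **De Moivre–Laplace theorem at the mean.** For $0<p<1$, $\Pr\{\mathrm{Bin}(B,p)\ge Bp\}\to1/2$ as $B\to\infty$.

### A.1 Asymptotic Consistency of $\mathrm{CI}_+$

**Proof of Theorem 1:** Let $\Pr_*$ and $\mathrm E_*$ denote probability and expectation given the real-world data and $\bar{\mathbf Y}_{\mathcal D}$. Put
$$
K_m(t)=\Pr{}_*\{M_1\le t\},\qquad H(t)=\Pr{}_*\{T\le t\}.
$$
By (4), $H$ is a nondegenerate normal distribution function. So $H$ is continuous and $H(T)$ is uniform on $(0,1)$.

*Step 1: One draw.* Fix an input $\ell$ and an order $h\le h_\ell$, and let $a_j=m_\ell^{-1}\sum_{i=1}^{m_\ell}Z_{\ell,i}^j$. Under $\Pr_*$, the resampled raw moment $\widehat a_h$ is an average of $m_\ell$ i.i.d. terms with mean $a_h$ and variance $a_{2h}-a_h^2$. By the strong law, for almost every data sequence,
$$
\mathrm E_*\big[(\widehat a_h-\mathrm E Z_{\ell,1}^h)^2\big]
=(a_h-\mathrm E Z_{\ell,1}^h)^2+\frac{a_{2h}-a_h^2}{m_\ell}\longrightarrow0 .
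$$
Fix a data sequence for which this holds for all of the finitely many pairs $(\ell,h)$, and fix any value of $\bar{\mathbf Y}_{\mathcal D}$. Then $\widehat{\mathbf X}_m^{(1)}\to\mathbf x_c$ in probability. Since $m_p$ and $\sigma_p$ are continuous, (5) shows that $M_1$ converges in distribution to $m_p(\mathbf x_c)+\sigma_p(\mathbf x_c)\xi_1$. That is,
$$
K_m(t)\to H(t)\quad\text{for every }t.
\tag{7}
$$

*Step 2: The count.* Let $S=\#\{b\le B:M_b\le T\}$, so that $M_{(j)}\le T$ if and only if $S\ge j$. Under $\Pr_*$, the target has a continuous distribution and is independent of the draws, so almost surely it equals none of them. Because $S$ is an integer, it follows that almost surely
$$
T\in\mathrm{CI}_+\iff \alpha/2\le S/B<1-\alpha/2 .
$$
Given $T$, the count $S$ is $\mathrm{Bin}(B,K_m(T))$. Hence
$$
\Pr{}_*\{T\in\mathrm{CI}_+\}=\mathrm E_*\big[\psi_B(K_m(T))\big],
\qquad
\psi_B(p)\equiv\Pr\Big\{\frac\alpha2\le\frac{\mathrm{Bin}(B,p)}{B}<1-\frac\alpha2\Big\}.
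\tag{8}
$$

*Step 3: The limits.* As $B\to\infty$, $\psi_B(p)$ has a limit $\psi(p)$ for every $p\in[0,1]$. By the law of large numbers, the limit is $1$ on $(\alpha/2,1-\alpha/2)$ and $0$ outside $[\alpha/2,1-\alpha/2]$. By de Moivre–Laplace, it is $1/2$ at the two endpoints.

The uniform variable $H(T)$ almost surely avoids these endpoints, so (7) gives $\psi(K_m(T))\to\psi(H(T))$ almost surely. Applying bounded convergence twice,
$$
\mathrm E_*\big[\psi_B(K_m(T))\big]
\ \xrightarrow{\,B\to\infty\,}\
\mathrm E_*\big[\psi(K_m(T))\big]
\ \xrightarrow{\,m\to\infty\,}\
\mathrm E_*\big[\psi(H(T))\big]=\int_0^1\psi(p)\,dp=1-\alpha .
$$
This is (6) under $\Pr_*$. By bounded convergence, both limits pass through an average over the data, over $\bar{\mathbf Y}_{\mathcal D}$, or over both. ∎

**Remark 1:** The proof uses only $2h_\ell$ finite moments, and only $m_\ell\to\infty$ in place of $m_\ell/m\to c_\ell$. The only regularity it asks of the GP is continuity of $r$.

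**Remark 2:** Suppose some noise variances are zero, with $A$ still invertible. The proof is unchanged provided $\sigma_p(\mathbf x_c)>0$. XNB need the same condition when they take $H$ to be continuous, and it cannot be omitted. To see this, let $k=1$, $\mathbf x_1=\mathbf x_c$ and $C=0$. Then $m_p\equiv T$, each $M_b$ is symmetric about $T$, and the coverage tends to $1$ as $B\to\infty$.

### A.2 Asymptotic Consistency with Data-Driven Designs

Theorem 2 needs a continuity bound that does not depend on the design. It comes from the familiar fact that kriging errors are uncorrelated with contrasts of the observations (see Stein, 1999), which we verify directly.

**Lemma 1.** *For every fixed design and all $\mathbf x,\mathbf x'$,*
$$
\mathrm E\big[(m_p(\mathbf x)-m_p(\mathbf x'))^2\big]+\big(\sigma_p(\mathbf x)-\sigma_p(\mathbf x')\big)^2
\le2\tau^2\big[1-r(\mathbf x-\mathbf x')\big].
$$

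**Proof:** Write $\|\cdot\|$ for the $L^2$ norm of a random variable. The error $e(\mathbf x)=M(\mathbf x)-m_p(\mathbf x)$ has mean zero and norm $\sigma_p(\mathbf x)$. By (1),
$$
\operatorname{Cov}\big(\bar{\mathbf Y}_{\mathcal D},e(\mathbf x)\big)=\Sigma(\mathbf x,\cdot)-A\mathbf w(\mathbf x)=-\lambda(\mathbf x)\mathbf 1 .
$$
The entries of $\mathbf w(\mathbf x)-\mathbf w(\mathbf x')$ sum to zero, so $m_p(\mathbf x)-m_p(\mathbf x')$ is orthogonal to both $e(\mathbf x)$ and $e(\mathbf x')$. Therefore
$$
2\tau^2[1-r(\mathbf x-\mathbf x')]=\|M(\mathbf x)-M(\mathbf x')\|^2
=\|m_p(\mathbf x)-m_p(\mathbf x')\|^2+\|e(\mathbf x)-e(\mathbf x')\|^2 .
$$
By the triangle inequality, the last term is at least $(\sigma_p(\mathbf x)-\sigma_p(\mathbf x'))^2$. ∎

**Proof of Theorem 2:** Let $\Pr_*$ now condition on the design as well, and let $\Phi$ be the standard normal distribution function. Identity (8) still holds, so the inner limit in (6) is $\mathrm E[\psi(K_m(T))]$. Since $\Phi(\xi_0)$ is uniform, continuous mapping and bounded convergence reduce the theorem to showing that $K_m(T)-\Phi(\xi_0)\to0$ in probability.

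Put
$$
\Delta_m=M_1-m_p(\mathbf x_c)-\sigma_p(\mathbf x_c)\xi_1,\qquad V_m=\Delta_m/\sigma_p(\mathbf x_c).
$$
Conditioning on the data, the design and $\widehat{\mathbf X}_m^{(1)}$ leaves the GP and the noise distributed as for a fixed design. Also, $\xi_1$ is independent of all of these, with mean $0$ and variance $1$. Lemma 1 therefore gives
$$
\mathrm E[\Delta_m^2]\le2\tau^2\,\mathrm E\big[1-r(\widehat{\mathbf X}_m^{(1)}-\mathbf x_c)\big].
$$
The right side tends to zero, because $r$ is bounded and continuous and $\widehat{\mathbf X}_m^{(1)}\to\mathbf x_c$ in probability by Step 1 above.

By the Cauchy–Schwarz inequality and (4), with $\mathbf w=\mathbf w(\mathbf x_c)$,
$$
1=(\mathbf 1^\top\mathbf w)^2\le\kappa_m\,\mathbf w^\top C\mathbf w\le\kappa_m\,\sigma_p^2(\mathbf x_c).
$$
Hence $V_m^2\le\kappa_m\Delta_m^2\to0$ in probability.

Finally,
$$
K_m(T)=\Pr{}_*\{\xi_1+V_m\le\xi_0\mid\xi_0\},\qquad
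\Phi(\xi_0)=\Pr{}_*\{\xi_1\le\xi_0\mid\xi_0\}.
$$
These two events can differ only if $|\xi_0-\xi_1|\le|V_m|$. Thus, for every $\varepsilon>0$,
$$
\mathrm E\big|K_m(T)-\Phi(\xi_0)\big|\le\Pr\{|V_m|>\varepsilon\}+\Pr\{|\xi_0-\xi_1|\le\varepsilon\}.
$$
Letting $m\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
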